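# The Price of Slack in Lexicographically Ordered Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In lexicographically ordered clustering, slack in the high-priority objectives is traded for quality in a low-priority objective such as $k$-center. We determine this trade-off, up to constant factors, for every finite language of rules about which points share a cluster. Without slack, the best polynomial-time approximation of the radius is $2$, $\Theta(\sqrt k)$, $\Theta(k)$ or unbounded, unless P = NP, and a finite test on the rules tells which. When a small fraction $\varepsilon$ of the high-priority objectives may be lost, the languages fall into exactly five classes, with algorithms and NP-hardness bounds that match in both $k$ and $\varepsilon$. The $\sqrt k$ class comes from linear algebra over $\mathbb F_2$ and a discrete width–volume inequality. As an application, resource sharing with two required neighbors has ratio $\Theta(k)$, although one neighbor allows ratio $3$.

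## 1 Introduction

Clusterings used for decision making must often respect requirements that matter more than compactness. For example, consider assigning commuters to $k$ shuttles so that each household is spread over at most $j$ shuttles ($o_1$) and each shuttle serves a small radius ($o_2$). Galhotra, Saisubramanian and Zilberstein [2019] model such problems by a lexicographic order $o_1>o_2$ and a multiplicative *slack* for each objective. They give a subroutine, called a *makeshift*, for each of three objectives placed ahead of $k$-center. They observe experimentally that slack in $o_1$ improves the radius, and they ask for makeshifts for other objectives. Which objectives have one, and how much radius does a given slack buy?

Existing guarantees treat one type of requirement at a time. Must-link constraints allow a $2$-approximation [Brubach et al., 2021], even with disjoint cannot-link sets [Guo et al., 2025], while general cannot-links make feasibility NP-hard [Davidson and Ravi, 2007]. Brubach et al. [2020] show that a radius larger by $O(\log k)$ lets small groups stay together with good probability. Complete classifications are known for satisfying equality constraints [Bodirsky and Kára, 2008] and for minimizing their violations [Osipov and Wahlström, 2023]. These have no metric, so the shuttle requirement is trivial there: one cluster satisfies it.

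We answer both questions for all objectives built from a finite set of co-clustering rules. For the shuttle example with households of a fixed size larger than $j$, the optimal ratio without slack is $2$ for $j=1$, $\Theta(\sqrt k)$ for $j=2$, and $\Theta(k)$ for every $j\ge3$.

Our contributions are: (i) a five-way classification of rule languages (Section 2); (ii) one algorithm, with a makeshift for each approximable class (Section 3); (iii) matching NP-hardness for every fixed large $k$ and small $\varepsilon$ (Section 4); and (iv) the tight trade-off for resource sharing with $\gamma\ge2$ neighbors (Appendix A).

## 2 Problem Formulation

Let $(V,d)$ be a finite metric space. A *clustering* $\mathcal C$ is a partition of $V$ into at most $k$ clusters, and $u\sim v$ means that $u$ and $v$ share a cluster. Its radius is
$$o_{kC}(\mathcal C)=\max_{C\in\mathcal C}\ \min_{c\in C}\ \max_{v\in C}d(c,v).$$

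**Definition 1 (Rules and objectives).** A *rule* of arity $m$ is a nonempty set $R$ of partitions of $[m]$. A *request* is a pair $(R,t)$ with $t\in V^m$, where entries may repeat. Its *pattern* is the partition of $[m]$ in which $i,j$ share a block iff $t_i\sim t_j$. The request is *satisfied* if its pattern is in $R$. A *language* $\Gamma$ is a finite set of rules. A *$\Gamma$-objective* is a list of requests with rules in $\Gamma$ and positive weights summing to $1$. Its value, to be maximized, is the satisfied weight.

**Definition 2 (Slack).** Let $o_1,\dots,o_s$ be $\Gamma$-objectives, and let $\mathcal C^*$ be lexicographically optimal for $\langle o_1,\dots,o_s,kC\rangle$. An *$(\varepsilon,\delta)$-solution* is a clustering $\mathcal C$ with $o_i(\mathcal C)\ge(1-\varepsilon)o_i(\mathcal C^*)$ for all $i$ and $o_{kC}(\mathcal C)\le\delta\,o_{kC}(\mathcal C^*)$.

This is the relaxed problem of Galhotra et al. with slack $\langle1-\varepsilon,\dots,1-\varepsilon,\delta\rangle$. Throughout, $\Gamma$ and $s$ are fixed, and constants may depend on them. In bounds, $m$ denotes the largest arity.

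For a partition $\sigma$ of $[m]$ and $S\subseteq[m]$, let $\sigma|S$ be obtained by cutting each block $B$ into $B\cap S$ and $B\setminus S$ and discarding empty sets. For $\sigma\in R$ and a block $B$ of $\sigma$, the *allowed cuts* are
$$L(R,\sigma)=\{S:\sigma|S\in R\},\qquad L_B(R,\sigma)=\{S\subseteq B:\sigma|S\in R\}.$$
A family of sets is *linear* if it is closed under symmetric difference $\triangle$.

**Definition 3 (Classes).** A rule $R$ is *monotone* if it is closed under merging blocks. A monotone rule is

- *blockwise linear* if every $L_B(R,\sigma)$ is linear;
- *linear* if every $L(R,\sigma)$ is linear;
- *must-link* if it consists of all coarsenings of one partition $\mu$.

Each of these conditions implies the preceding one. In particular, the allowed cuts of a must-link rule are the unions of blocks of $\mu$.

For $x\ge1$ and $0\le\theta\le1$, put
$$\Lambda(x,\theta)=\frac{\ln(1+\theta x)}{\theta},\qquad \Lambda(x,0)=x.$$
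This function increases in $x$, decreases in $\theta$, and lies between $\ln2$ and $x$. It is at least $x\ln2$ when $\theta x\le1$. Scaling either argument by a constant changes it by at most that factor.

The *class* of $\Gamma$ is the first row below that applies to all its rules.

| Class | Example | $\Phi(k,\varepsilon)$ | $\Phi(k,0)$ |
|---|---|---|---|
| must-link | $x\sim y$ | $1$ | $1$ |
| linear | three points meet at most two clusters | $\Lambda(\sqrt k,\sqrt\varepsilon)$ | $\sqrt k$ |
| blockwise linear | four points meet at most three clusters | $\Lambda(k,\sqrt\varepsilon)$ | $k$ |
| monotone | $x\sim y$ or $x\sim z$ | $\Lambda(k,\varepsilon)$ | $k$ |
| arbitrary | $x\not\sim y$ | $\infty$ | $\infty$ |

**Theorem 1.** *For every language $\Gamma$ there are $c,\varepsilon_0>0$ and $k_0$ with the following properties.*

1. *In the first four classes, an $(\varepsilon,O(\Phi))$-solution can be found in polynomial time for all $k$ and $\varepsilon\in[0,1]$. In the first class, a $(0,2)$-solution can be found. The algorithm is deterministic, except that it is Las Vegas in the third class when $\varepsilon>0$.*
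2. *In the three middle classes, finding an $(\varepsilon,c\,\Phi)$-solution is NP-hard for every fixed $k\ge k_0$ and $\varepsilon\in[0,\varepsilon_0]$.*
3. *In the last class, finding an $(\varepsilon_0,\delta)$-solution is NP-hard for every fixed $k\ge k_0$ and $\delta\ge1$.*

*Hardness holds for a single $\Gamma$-objective with equal weights.*

## 3 Solution Approach

Let all rules be monotone. A single cluster satisfies every request, so $\mathcal C^*$ does too. Let $r^*$ be its radius.

Algorithm 1 relaxes "each point lies in exactly one cluster" to "each point lies in an odd number of sets". A makeshift then groups the sets. Wherever at most two groups overlap, an odd number must equal one, so the relaxation is exact there.

Given $r$ and a request $q=(R,t)$, join positions $i,j$ when $d(t_i,t_j)\le2r$, and let $\sigma_q$ be the partition into connected components. Suppose that $\sigma_q\in R$ for every request. Call $Y\subseteq V$ *admissible* if
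$$\{i\in B:t_i\in Y\}\in L_B(R,\sigma)$$
for every request $q=(R,t)$, every coarsening $\sigma$ of $\sigma_q$ (including $\sigma_q$), and every block $B$ of $\sigma$.

**Algorithm 1.** Try each distance $r$, including $0$, in increasing order until one is not rejected.

1. Choose a maximal $U\subseteq V$ with pairwise distances greater than $2r$. Give each $v$ an anchor $a(v)\in U$ within distance $2r$. Reject if $|U|>k$.
2. Reject if $\sigma_q\notin R$ for some request $q=(R,t)$.
3. Find sets $Y_u\subseteq\{v:d(u,v)\le3r\}$, for $u\in U$, that cover each point an odd number of times. If all rules are blockwise linear, require every $Y_u$ to be admissible, and reject if this is impossible. Otherwise take $Y_u=a^{-1}(u)$.
4. Let $G$ be the graph on $U$ joining anchors within distance $(2m+4)r$. Compute a partition $\mathcal P$ of $U$ by the makeshift of Section 3.1.
5. For $P\in\mathcal P$, let $Y_P=\mathop{\triangle}_{u\in P}Y_u$. Assign each $v$ to some $P$ with $v\in Y_P$, and return the resulting clusters.

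Step 5 is well defined because each point lies in an odd number of the sets $Y_P$.

**Lemma 1.** *Steps 1–3 take polynomial time and do not reject $r=r^*$.*

*Proof.* For blockwise linear rules, admissibility is a system of linear equations over $\mathbb F_2$, with constantly many equations per request. So Step 3 is Gaussian elimination.

For $r=r^*$, points farther apart than $2r$ lie in different optimal clusters. Hence $|U|\le k$, and each $\sigma_q$ coarsens the optimal pattern, which gives $\sigma_q\in R$. Every optimal cluster $C$ is admissible, since $\sigma|\{i\in B:t_i\in C\}$ also coarsens the optimal pattern. Let $Y_u$ be the union of the optimal clusters whose centers have anchor $u$. These unions are disjoint unions, so they solve the linear system. ∎

For a block $B$ of $\sigma_q$, define
$$K_{q,B}=\{u\in U:d(u,t_i)\le3r\text{ for some }i\in B\}.$$
The points indexed by $B$ are within $2(m-1)r$ of each other, so $K_{q,B}$ is a clique of $G$. A pair of cliques, possibly equal, is *tangled* if each meets at least two parts of $\mathcal P$ and their union meets at least three.

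**Lemma 2.** *The output satisfies $q=(R,t)$ in each of the following cases:*

*(a) every $K_{q,B}$ lies in one part;*

*(b) all rules are linear and every $K_{q,B}$ meets at most two parts;*

*(c) all rules are blockwise linear and no pair $(K_{q,B},K_{q,B'})$ is tangled.*

*Proof.* A point $t_i$ with $i\in B$ can lie in $Y_P$ only if $P$ meets $K_{q,B}$. In case (a), each block therefore stays together, and the pattern coarsens $\sigma_q\in R$.

If $K_{q,B}$ meets exactly two parts $P,P'$, then by parity each such $t_i$ lies in exactly one of $Y_P,Y_{P'}$. So $B$ is cut along $S_B=\{i\in B:t_i\in Y_P\}$. Put $S_B=\emptyset$ if $K_{q,B}$ lies in one part. In cases (b) and (c), the sets $Y_P$ are admissible by linearity.

In case (b), every $S_B$ is in $L(R,\sigma_q)$, and hence so is their disjoint union $S$. The pattern coarsens $\sigma_q|S\in R$.

In case (c), all cliques $K_{q,B}$ that meet more than one part meet the same two parts $P,P'$. If there are none, case (a) applies. Otherwise merge their blocks into one block $B^*$, obtaining a coarsening $\sigma$ of $\sigma_q$. The pattern coarsens $\sigma|\{i\in B^*:t_i\in Y_P\}$, which is in $R$ by admissibility. ∎

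### 3.1 Makeshift

It remains to partition $G$, which has at most $k$ vertices. In Lemmas 3–7, all distances and diameters are measured in $G$, even for subgraphs, and $D$ is a positive integer. For a weighted family of cliques, $w(S)$ is the total weight of those meeting $S$.

The first tool is standard region growing [Garg et al., 1996].

**Lemma 3.** *Given cliques of total weight $W$ and a nonempty $N\subseteq U$, one can find in polynomial time disjoint sets $A,S$ such that:*

- *$A\cup S$ contains all vertices within distance $D$ of $N$ and all neighbors of $A$;*
- *each component of $G[A]$ has diameter at most $6D$;*
- *$w(S)\le2W\ln(1+|N|)/D$.*

*Proof.* We may assume $W>0$. Start with $A=S=\emptyset$, and call a vertex or clique *unused* while it avoids $A\cup S$. Process each $u\in N$ in turn. For $0\le j\le D$, let $f(j)$ be $W/|N|$ plus the weight of unused cliques that have a vertex within distance $D+2j-1$ of $u$. Since $f(D)/f(0)\le1+|N|$, some $j<D$ satisfies
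$$f(j+1)-f(j)\le f(j+1)\ln\frac{f(j+1)}{f(j)}\le f(j+1)\frac{\ln(1+|N|)}{D}.$$
Add to $A$ the unused vertices within distance $D+2j$ of $u$. Add to $S$ the unused vertices at distance exactly $D+2j+1$.

All neighbors of $A$ are now used, so vertices added to $A$ in different rounds are nonadjacent. This gives the first two claims.

A clique that meets $S$ for the first time was unused, because a clique meeting the earlier $A$ has no unused vertex. It is counted in $f(j+1)$ and not in $f(j)$. Every clique counted in $f(j+1)$ becomes used, so the chosen values $f(j+1)$ sum to at most $2W$. This gives the third claim. ∎

For $Z\subseteq U$, let $Z^+$ be the union of the components of $G[Z]$ of diameter greater than $D$. Let $N(Z)$ be a maximal subset of $Z^+$ with pairwise distances greater than $D$. Every vertex of $Z^+$ is then within distance $D$ of $N(Z)$.

**Lemma 4.** $|N(Z)|\le2|Z^+|/D$.

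*Proof.* The component of $u\in N(Z)$ contains a vertex farther than $D/2$ from $u$. It therefore contains vertices at each distance $0,\dots,\lfloor D/2\rfloor$ from $u$. These vertices are distinct for different $u$. ∎

#### Monotone Rules

**Lemma 5.** *Given cliques of total weight $1$, one can find in polynomial time a partition with parts of diameter at most $6D$ such that the cliques meeting two or more parts weigh $O(\ln(1+k/D)/D)$. If $D\ge k$, there are no such cliques.*

*Proof.* Components of $G$ outside $U^+$ become parts. If $D\ge k$, there are no other components. If $U^+\ne\emptyset$, apply Lemma 3 to $N(U)$, which has at most $2k/D$ elements. Divide $U^+$ into components of $G[A]$ and singletons from $S$. A clique that avoids $S$ lies in one part. ∎

#### Linear Rules

The next proof adapts the minimal-separator idea from Papasoglu's [2020] proof of Guth's [2017] width–volume inequality. Our version is weighted and runs in polynomial time.

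**Lemma 6.** *Given cliques of total weight $1$, one can find in polynomial time a partition with parts of diameter at most $6D$ such that the cliques meeting three or more parts weigh $O\big((\ln(1+\sqrt k/D)/D)^2\big)$. If $D\ge4\sqrt k$, there are no such cliques.*

*Proof.* Scale the weights to total $k$, and add every singleton as a clique of weight $1$. The total weight is at most $2k$.

Call $Z$ a *separator* if all components of $G-Z$ have diameter at most $6D$. Start with $Z=U$. While $Z^+\ne\emptyset$, apply Lemma 3 to $N(Z)$. If $w(S)>w(Z^+)/2$, stop. Otherwise replace $Z$ by $Z'=(Z\setminus A)\cup S$.

The set $Z'$ is a separator, since each component of $G-Z'$ lies in a component of $G[A]$ or of $G-Z$. A clique that meets $Z^+$ and avoids $S$ meets $A$, so it lies in $A$ and avoids $Z'$. Hence
$$w(Z')\le w(Z)-w(Z^+)+w(S)\le w(Z)-\tfrac12,$$
and there are at most $4k$ replacements.

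At the end, take the components of $G-Z$ and of $G[Z\setminus Z^+]$ as parts. A clique meets at most one component of $G-Z$ and at most one component of $G[Z]$. So we are done if $Z^+=\emptyset$.

Otherwise put $n=|N(Z)|\ge1$. Lemma 4 and the stopping rule give
$$\frac{nD}{2}\le|Z^+|\le w(Z^+)<2w(S)\le\frac{8k\ln(1+n)}{D}.\tag{1}$$
Since $\ln(1+n)\le\sqrt n$, we get $\sqrt n<16k/D^2$. This is impossible if $D\ge4\sqrt k$. In general it gives $\ln(1+n)\le4\ln(1+4\sqrt k/D)$.

Apply Lemma 3 once more to $N(Z)$, keeping only the cliques that meet $Z^+$, to obtain $A',S'$. Divide $Z^+$ into its intersections with the components of $G[A']$ and singletons from $S'$. A clique can now meet three parts only if it meets both $Z^+$ and $S'$. By (1), such cliques weigh at most
$$\frac{2w(Z^+)\ln(1+n)}{D}\le16k\left(\frac{\ln(1+n)}{D}\right)^2.$$
Dividing by $k$ undoes the scaling. ∎

#### Blockwise Linear Rules

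Here we use the exponential shifts of Miller, Peng and Xu [2013]. We need to control near-ties at two locations at once.

**Lemma 7.** *Given pairs of cliques of total weight $1$, one can find in expected polynomial time a partition with parts of diameter at most $6D$ such that the tangled pairs weigh $O\big((\ln(1+k/D)/D)^2\big)$. If $D\ge k$, no pair is tangled and no randomness is needed.*

*Proof.* Components outside $U^+$ become parts, which settles the case $D\ge k$. If $U^+\neq\emptyset$, let $N=N(U)$ and $\beta=\ln(4|N|)/D$. By Lemma 4, $\beta=O(\ln(1+k/D)/D)$.

Draw independent exponential variables $X_u$ of rate $\beta$ for $u\in N$. Assign $x\in U^+$ to the $u$ with the highest score $\phi_u(x)=X_u-\operatorname{dist}(u,x)$. With probability at least $3/4$, all $X_u$ are at most $D$. Each vertex is then within distance $2D$ of its winner.

For distinct $u,u'\in N$, let $M_{uu'}(x)$ be the highest score at $x$ among $N\setminus\{u,u'\}$. Let $\mathcal E(x,y)$ be the event that, for some distinct $u,u'$,
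$$|\phi_u(x)-M_{uu'}(x)|\le2\quad\text{and}\quad|\phi_{u'}(y)-M_{uu'}(y)|\le2,$$
with all four scores finite. An exponential variable $X$ of rate $\beta$ satisfies $\Pr[|X-\tau|\le2]\le(e^{4\beta}-1)\Pr[X>\tau+2]$ for every real $\tau$. Conditioning on the variables other than $X_u,X_{u'}$ gives
$$\Pr[\mathcal E(x,y)]\le(e^{4\beta}-1)^2\sum_{u\ne u'}\Pr\big[\phi_u(x)>M_{uu'}(x),\ \phi_{u'}(y)>M_{uu'}(y)\big].$$
In the last event, $u$ is among the top two at $x$, and $u'$ is among the top two at $y$. So the sum is at most $4$, and $\Pr[\mathcal E(x,y)]=O(\beta^2)$. This bound is trivial when $\beta>1$.

Let $T(x)$ consist of the $u$ whose score at $x$ is within $2$ of the highest. It contains the winners at $x$ and at all neighbors of $x$. For each pair $(K,K')$ of cliques in $U^+$, fix $x\in K$ and $y\in K'$. If the pair is tangled, then $|T(x)|,|T(y)|\ge2$ and $|T(x)\cup T(y)|\ge3$.

If $|T(x)|\ge3$, two non-winners in $T(x)$ witness $\mathcal E(x,x)$, and likewise for $y$. Otherwise $T(x)$ and $T(y)$ are different two-element sets. Any $u\in T(x)\setminus T(y)$ and $u'\in T(y)\setminus T(x)$ then witness $\mathcal E(x,y)$.

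Thus the expected tangled weight is $O(\beta^2)$. By Markov's inequality, the weight bound and the diameter bound hold together with probability at least $1/4$. We repeat until they do. ∎

#### Guarantees

*Proof of Theorem 1(1).* For the three middle classes, write $\Phi=\Lambda(x,\theta)$ as in the table. Put $D=\lceil C\Phi\rceil$ for a large constant $C$. Give each clique $K_{q,B}$, or each pair $(K_{q,B},K_{q,B'})$, the weight of $q$. The total is at most $sm^2$. Normalize it and apply the lemma for the class.

If $\theta x\le1$, then $D\ge4x$, and Lemma 2 shows that every request is satisfied. Otherwise $D\ge1/\theta$, so
$$\frac{\ln(1+x/D)}{D}\le\frac{\ln(1+\theta x)}{C\,\Lambda(x,\theta)}=\frac{\theta}{C}.$$
By Lemma 2, the violated requests weigh $O(sm^2\varepsilon/C)$ in total, which is at most $\varepsilon$ for large $C$. There are at most $k$ clusters, each of diameter at most $(6D(2m+4)+6)r$ in $d$. Lemma 1 gives $r\le r^*$.

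The must-link case is known, and we recall the argument. The requests partition $V$ into groups that must stay together. For each candidate $r$, repeatedly pick a point in an unassigned group and give it all unassigned groups lying entirely within distance $2r$. For $r=r^*$, each step exhausts a new optimal cluster, so $k$ steps suffice. ∎

The decomposition of Brubach et al. [2020] already gives randomized versions of Lemmas 5 and 6 with $\log k$ in place of our logarithms. In particular, the bound $O(\log k/\varepsilon)$ for monotone rules is essentially theirs. The sharper logarithms are what make Theorem 1 tight down to $\varepsilon=0$.

## 4 Hardness Results

We build a gadget whose terminals can be separated only by solving an NP-hard problem. We then place copies of it on a space in which every partition of small diameter separates many sets of terminals. Eube and Röglin [2025] also place satisfiability gadgets at positions in a metric, for connected $k$-center.

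We use three published results.

- **[Petrank, 1994].** For some $\eta_0>0$, it is NP-hard to distinguish satisfiable not-all-equal 3SAT instances from those in which every assignment violates at least an $\eta_0$ fraction of the clauses. The same holds for graph 3-coloring and violated edges.
- **[Schaefer, 1978].** Suppose a Boolean relation $Q$ is closed under none of the coordinatewise operations $\wedge$, $\vee$, majority and $x\oplus y\oplus z$. Then every Boolean relation is definable by an existentially quantified conjunction of $Q$-constraints on variables and the constants $0,1$.
- **[Erdős and Sachs, 1963].** For every $g\ge3$, there is a connected $4$-regular graph of girth at least $g$ with at most $3^g$ vertices.

### 4.1 Gadgets

A *gadget* is a list of requests on terminals, auxiliary points and at most $m$ *parked* points. Each terminal and auxiliary point belongs to a *side*. A *coloring* puts the terminals in distinct clusters, assigns each auxiliary point to a terminal on its side, and leaves the parked points as singletons. To *park* some blocks in a request means to fill the positions of each block with a different parked point.

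The three middle classes contain, respectively, a monotone rule $R$ of one of these types.

| Case | Rule | Terminals |
|---|---|---|
| I | not blockwise linear | one side, $a_0,a_1$ |
| II | blockwise linear, not linear | two sides, $a_0,a_1$ and $a'_0,a'_1$ |
| III | linear, not must-link | one side, $a_0,a_1,a_2$ |

Cases I and III below are related to the hardness of equality languages with constants [Osipov and Wahlström, 2023].

**Lemma 8.** *In each case there is $\eta\in(0,1]$ for which it is NP-hard to distinguish gadgets of $R$-requests with a satisfying coloring from those in which every coloring violates at least an $\eta$ fraction of the requests.*

*Proof.* We reduce from not-all-equal 3SAT. Each variable becomes an auxiliary point on the first side, with $a_0$ and $a_1$ representing false and true. It suffices to express one clause by constantly many requests with private auxiliary points. Then each violated clause costs a request, and the gap is preserved up to a constant.

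*Case I.* Choose a nonlinear family $Q=L_B(R,\sigma)$. Parking the other blocks of $\sigma$ expresses $Q$ as a Boolean relation on colors. It contains $\emptyset$ and is closed under complement in $B$. Closure under intersection or union would therefore make it linear. The same holds for majority and ternary sum, by setting one argument to $\emptyset$. So Schaefer's theorem expresses the clause.

*Case II.* Choose a nonlinear family $L=L(R,\sigma)$. By monotonicity, $L$ is contained in the family
$$\{S:S\cap B\in L\text{ for every block }B\text{ of }\sigma\}.$$
This family is linear, so it has a member $S\notin L$. Choose one that meets as few blocks as possible. It meets at least two blocks $B,B'$, and minimality gives $S\setminus B,\ S\setminus B'\in L$. In particular, $S$ cuts both blocks properly.

Fill the two pieces of $B$ with points $x,y$ from the first side, and those of $B'$ with points $x',y'$ from the second. Park the other blocks of $\sigma|S$. Under a coloring, this request says "$x\sim y$ or $x'\sim y'$".

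The requests "$x\sim a_0$ or $x'\sim a'_1$" and "$x\sim a_1$ or $x'\sim a'_0$" copy a bit between the sides. Exchanging $a'_0$ and $a'_1$ negates it. So every literal is available on both sides. The clause on literals $\lambda_1,\lambda_2,\lambda_3$ is the request "$\lambda_1\sim\neg\lambda_2$ on the first side, or $\lambda_1\sim\neg\lambda_3$ on the second".

*Case III.* We first express $\mathrm{Two}(x,y,z)$, which says that $x,y,z$ use at most two colors. Call a partition *critical* if it is outside $R$ while all its proper coarsenings are in $R$. If a critical partition has at least three blocks, fill three of them with $x,y,z$ and park the rest.

Otherwise every partition outside $R$ refines a two-block partition outside $R$. Put $L=L(R,\{[m]\})$. Since $L$ is linear, a partition is then in $R$ iff all its blocks are in $L$. If $L$ were closed under intersection, $R$ would consist of the coarsenings of the partition into atoms of $L$, and would be must-link. So there are $S,S'\in L$ with $S\cap S'\notin L$.

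Consider the four cells of the Venn diagram of $S,S'$. The union of any two is one of $S,S',S\triangle S'$ or their complements, so it is in $L$. By linearity, no union of one or three cells is in $L$. In particular, no cell is empty. Fill the cells with $x,y,z$ and a fresh point. The request says that each color occurs an even number of times among these four. The fresh point can achieve this exactly when $\mathrm{Two}(x,y,z)$ holds.

Now read terminal indices modulo $3$. For a variable $x=x^0$, introduce $x^1,\dots,x^5$ and impose $\mathrm{Two}(x^j,a_j,a_{j+1})$ for $0\le j\le5$. The *bit* of $x^j$ is $0$ if its color is $a_j$, and $1$ if its color is $a_{j+1}$. For $j<5$, impose
$$\mathrm{Two}(x^j,x^{j+1},a_j)\quad\text{and}\quad\mathrm{Two}(x^j,x^{j+1},a_{j+2}).$$
These exclude exactly the bit pairs $(1,1)$ and $(0,0)$. So the bits alternate, and each literal occurs at an index in every residue class modulo $3$. Three points with indices congruent to $0,1,2$ have distinct colors iff their bits are all equal. One more $\mathrm{Two}$ request expresses the clause. A variable colored $a_2$ violates a request in each of its clauses, so it may be decoded arbitrarily. ∎

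### 4.2 Sites

**Lemma 9.** *For an integer $\ell\ge1$ and $\kappa\ge54\ell$, there is a connected graph $F$ with at most $\kappa$ vertices, girth $\Omega(\Lambda(\kappa,1/\ell))$, and cycle rank $b=|E(F)|-|V(F)|+1\ge|E(F)|/(2\ell)$.*

*Proof.* Take an Erdős–Sachs graph for $g=\lfloor\log_3(\kappa/(2\ell))\rfloor$, with $n\le3^g$ vertices. Replace each edge by a path of length $\ell$. The result has $2n\ell\le\kappa$ edges and $2n\ell-n$ vertices. Its girth is at least $\ell g=\Omega(\ell\ln(1+\kappa/\ell))$. ∎

Orient the edges of $F$. On $V(F)^2$, use the maximum of the two coordinate distances. Edges $e=xx'$ and $f=yy'$ define a *square* $e\times f$ with corners $(x,y),(x',y),(x',y'),(x,y')$, in this order. The diagonal from the first corner to the third divides it into two *triangles*. A triangle is *rainbow* in a partition if its corners lie in three different parts.

Part (b) below is a counting version of the classical cup-product obstruction to mapping a torus to a graph with small fibers.

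**Lemma 10.** *Suppose that the girth of $F$ exceeds $6\Delta+3$.*

*(a) Every partition of $V(F)$ into parts of diameter at most $\Delta$ cuts at least $b$ edges.*

*(b) Every partition of $V(F)^2$ into parts of diameter at most $\Delta$ has at least $b^2$ rainbow triangles.*

*Proof.* Call two points *close* if their distance is at most $2\Delta+1$. For close vertices $x,y$, let $\pi(x,y)\in\mathbb R^{E(F)}$ be the signed indicator of the unique shortest path from $x$ to $y$. Pairwise close vertices satisfy
$$\pi(x,y)+\pi(y,z)=\pi(x,z),\tag{2}$$
because the difference is a circulation whose support is too small to contain a cycle.

(a) If a cycle lay inside one part, summing (2) around it would show that its signed indicator is zero. So the uncut edges form a forest.

(b) Take a cyclic sequence of pairwise close points $p_i=(x_i,y_i)$ and a base point $(x_0,y_0)$ close to all of them. With $\alpha_i=\pi(x_0,x_i)$ and $\beta_i=\pi(y_0,y_i)$, define
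$$\operatorname{area}(p_1,\dots,p_j)=\sum_i\big(\alpha_i\otimes\beta_{i+1}-\alpha_{i+1}\otimes\beta_i\big).$$
By (2), changing the base point translates all $\alpha_i$ by one vector and all $\beta_i$ by another. The extra terms telescope, so the area does not depend on the base point. Reversing the sequence negates the area. A triangle with a repeated point has area $0$, and the square $e\times f$ has area $2\,e\otimes f$.

Choose a representative of each part, and let $\bar p$ be the representative for $p$. For a directed side $(p,p')$ of a square, put $h(p,p')=\operatorname{area}(p,p',\bar p',\bar p)$. Then $h(p',p)=-h(p,p')$. The corners $p_1,\dots,p_4$ of $e\times f$ and their representatives are pairwise close. Using one base point for all of them gives
$$\sum_{i=1}^4h(p_i,p_{i+1})=2\,e\otimes f-\operatorname{area}(\bar p_1,\bar p_2,\bar p_3)-\operatorname{area}(\bar p_1,\bar p_3,\bar p_4).\tag{3}$$
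If neither triangle is rainbow, the last two terms vanish.

Let $\mathcal Z$ be the $b$-dimensional space of real circulations on $F$. Suppose that fewer than $b^2$ squares contain a rainbow triangle. Then some nonzero $z=\sum z_{ef}\,e\otimes f\in\mathcal Z\otimes\mathcal Z$ vanishes on all those squares. Multiply (3) by $z_{ef}$ and sum over all squares. The right side is $2z$. On the left, the coefficient of every side is zero, since each row and column of $z$ is a circulation. Hence $z=0$, a contradiction. ∎

### 4.3 Reductions

*Proof of Theorem 1(2).* Choose a rule in case I, II or III according to the class. Put $\kappa=(k-m)/2$ in cases I and II, and $\kappa=\sqrt{k-m}$ in case III. Put $\theta=\varepsilon$ in case I and $\theta=\sqrt\varepsilon$ otherwise. Let
$$\ell=\left\lfloor\min\left\{\frac{\kappa}{54},\frac{\eta}{3\theta}\right\}\right\rfloor,$$
where the second term is infinite if $\theta=0$. For large $k_0$ and small $\varepsilon_0$, we have $\ell\ge1$.

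Take $F$ from Lemma 9. Since $1/\ell=O(\max\{\theta,1/\kappa\})$, its girth is $\Omega(\Phi)$. Choose $c$ so that $\delta=c\,\Phi$ is at most one sixteenth of the girth. After increasing $k_0$ and decreasing $\varepsilon_0$, we also have $\delta\ge1$.

Given a gadget from Lemma 8, identify the terminals of its copies with *sites* as follows.

| Case | Sites | One copy for each |
|---|---|---|
| I | $V(F)$ | edge |
| II | two disjoint copies of $V(F)$, one per side | pair of edges, one from each side |
| III | $V(F)^2$ | triangle |

The copies share their parked points and have private auxiliary points. Place each auxiliary point at the site of the first terminal on its side. Distinct points on the same side have distance equal to the larger of $1$ and the distance between their sites. All other pairs of distinct points have distance $k$. This is a metric. All requests receive equal weight.

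Suppose the gadget has a satisfying coloring. Use it in every copy, with one cluster for each site and each parked point. This gives at most $k$ clusters of radius at most $1$ that satisfy all requests. Hence an $(\varepsilon,\delta)$-solution has radius at most $\delta$ and violates at most an $\varepsilon$ fraction of the requests.

Suppose instead that every coloring violates at least an $\eta$ fraction. Consider a clustering of radius at most $\delta$. Since $\delta<k$, parked points are singletons and no cluster meets two sides. Lemma 10 applies with $\Delta=2\delta$, because $12\delta+3<16\delta$. So the fraction of copies whose terminals lie in pairwise distinct clusters is at least $1/(2\ell)$, $1/(4\ell^2)$ and $1/(8\ell^2)$ in the three cases.

Restrict the clustering to one such copy. Merge each cluster consisting only of auxiliary points into the cluster of a terminal on its side. The result is a coloring, and by monotonicity the merging creates no violation. So the original clustering violates at least an $\eta$ fraction of this copy.

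The total violated fraction is therefore at least $\eta/(2\ell)$ in case I, and at least $\eta/(8\ell^2)$ otherwise. It exceeds $\varepsilon$, since it is positive and $1/\ell\ge3\theta/\eta$. An $(\varepsilon,\delta)$-solution thus distinguishes the two kinds of gadget. ∎

*Proof of Theorem 1(3).* Some rule $R$ contains a partition that leaves $R$ when two of its blocks are merged. Fill these blocks with $x,y$ and park the others. If parked points are singletons, this request says $x\not\sim y$.

Given a graph, put its vertices at mutual distance $1$ and impose this request on each edge. Add $k-3\ge m$ parked points, each at distance $\delta+1$ from every other point. The clusterings of radius at most $\delta$ correspond to the assignments of at most three colors to the vertices, and all have radius at most $1$. Petrank's theorem gives the claim for $\varepsilon_0<\eta_0$. ∎

### 4.4 Discussion

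**Slack.** For any fixed $\varepsilon\in(0,\varepsilon_0]$, all three middle classes have ratio $\Theta(\log k)$. Constant slack thus improves the ratio exponentially, but in this range only must-link languages have a constant ratio. For linear and monotone languages, slack below $1/k$ gains only a constant factor. For blockwise linear languages, the corresponding threshold is $1/k^2$.

**Runtime.** The lower bounds hold for fixed $k$. Unless P = NP, they therefore also apply to algorithms whose running time is a polynomial with degree and coefficients depending arbitrarily on $k$ and $\varepsilon$.

## 5 Conclusion and Future Work

For every finite language of co-clustering rules ranked ahead of $k$-center, the best trade-off between slack and radius is determined by monotonicity and by the linear structure of the allowed cuts. Three questions remain open: the exact constants, orders in which $k$-center is not last, and combinations with global counting objectives such as team formation.

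## References

- M. Bodirsky and J. Kára. The complexity of equality constraint languages. *Theory of Computing Systems*, 43(2), 2008.
- B. Brubach, D. Chakrabarti, J. P. Dickerson, S. Khuller, A. Srinivasan and L. Tsepenekas. A pairwise fair and community-preserving approach to $k$-center clustering. *ICML*, 2020.
- B. Brubach, D. Chakrabarti, J. P. Dickerson, A. Srinivasan and L. Tsepenekas. Fairness, semi-supervised learning, and more: A general framework for clustering with stochastic pairwise constraints. *AAAI*, 2021.
- I. Davidson and S. S. Ravi. The complexity of non-hierarchical clustering with instance and cluster level constraints. *Data Mining and Knowledge Discovery*, 14, 2007.
- P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle, Math.-Nat.*, 12, 1963.
- J. Eube and H. Röglin. New algorithms and hardness results for connected clustering. arXiv:2511.19085, 2025.
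- S. Galhotra, S. Saisubramanian and S. Zilberstein. Lexicographically ordered multi-objective clustering. arXiv:1903.00750, 2019.
- N. Garg, V. V. Vazirani and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25(2), 1996.
- L. Guo, C. Jia, K. Liao, Z. Lu and M. Xue. Near-optimal algorithms for instance-level constrained $k$-center clustering. *IEEE Transactions on Neural Networks and Learning Systems*, 2025.
- L. Guth. Volumes of balls in Riemannian manifolds and Uryson width. *Journal of Topology and Analysis*, 9(2), 2017.
- G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
- G. Osipov and M. Wahlström. Parameterized complexity of equality MinCSP. *ESA*, 2023.
- P. Papasoglu. Uryson width and volume. *Geometric and Functional Analysis*, 30, 2020.
- E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4, 1994.
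- T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

## A Modification of Objectives

**Resource Sharing.** Given a graph on $V$, let $RS_\gamma$ be the fraction of nodes that have at least $\gamma$ neighbors in their own cluster. Galhotra et al. [2019] obtain a $(0,3)$-solution for $\langle RS_1,kC\rangle$. They propose a makeshift for larger $\gamma$ without stating a guarantee. Degrees are unbounded, so this objective needs a separate argument.

**Theorem 2.** *For every fixed $\gamma\ge2$, parts (1) and (2) of Theorem 1 hold for $\langle RS_\gamma,kC\rangle$ with $\Phi=\Lambda(k,\varepsilon)$ and a deterministic algorithm.*

*Proof.* An optimal clustering satisfies exactly the nodes of degree at least $\gamma$. Take the least distance $r$ for which Step 1 of Algorithm 1 succeeds and each of these nodes has $\gamma$ neighbors within distance $2r$. Then $r\le r^*$.

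Join anchors within distance $8r$. For each such node, its anchor and the anchors of $\gamma$ nearby neighbors form a clique. Apply Lemma 5 to these cliques, with equal weights and $D=\lceil C\Phi\rceil$, and assign every point to the part of its anchor. The calculation in the proof of Theorem 1(1) gives an $(\varepsilon,O(\Phi))$-solution.

For hardness, take the case I instance for the rule "$x\sim y$ or $x\sim z$". It needs no parked points. Make each point $x$ part of a clique with $\gamma$ new nodes. For each request on $(x,y,z)$, add a clique on new nodes $p_0,\dots,p_\gamma$, delete the edge $p_0p_1$, and add the edges $p_0x$, $p_1y$ and $p_1z$. In both constructions, place the new nodes at the site of $x$.

If the original instance has a satisfying clustering of radius at most $1$ centered at the sites, add the new nodes to the cluster of the corresponding $x$. This satisfies every node with radius at most $1$.

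Conversely, suppose that $p_0,\dots,p_\gamma$ are all satisfied. The node $p_2$ has degree $\gamma$, so all the $p_i$ share a cluster. The node $p_0$ also has degree $\gamma$, so this cluster contains $x$. The node $p_1$ needs one more neighbor, so the cluster contains $y$ or $z$. Thus each violated request leaves one of its own nodes unsatisfied.

After discarding unused auxiliary points, the number of nodes is at most a constant $C_\gamma$ times the number of requests. The reduction for Theorem 1(2), applied with slack $C_\gamma\varepsilon$, now gives hardness $\Omega(\Lambda(k,C_\gamma\varepsilon))=\Omega(\Lambda(k,\varepsilon))$. ∎
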